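\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rg}{R_{\mathrm g}}
\newcommand{\gn}{\gamma_{\mathrm n}}
\newcommand{\gp}{\gamma_{\mathrm p}}
\newcommand{\Lt}{\tilde L}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Step}{Step}

\title{A Short Proof of Global Riemannian Acceleration\\ in Hyperbolic and Spherical Spaces}
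\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martínez-Rubio proved that a smooth geodesically convex function on hyperbolic space, or on a ball in a hemisphere, can be minimized at the rates of Euclidean accelerated gradient descent, up to geometric and logarithmic factors. We give a short, self-contained proof. It covers the constrained and unconstrained problems, with or without strong convexity. All the geometry comes from the formula for arc length along a straight line in a projective chart. The optimization is done by an extragradient method that keeps the better of two points, and this one comparison replaces the binary search of the original proof. No restart analysis, regularization or bound on the drift of the iterates is needed. The resulting query bounds are slightly better than the original ones.
\end{abstract}

\section{Introduction}

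Nesterov's accelerated gradient descent (AGD) \cite{Nes83} minimizes an $L$-smooth convex function to accuracy $\eps$ with $O(\sqrt{LR^2/\eps})$ gradients, when started within distance $R$ of a minimizer. Under $\mu$-strong convexity it needs $\Ot(\sqrt{L/\mu})$ gradients. Its analysis adds up affine lower bounds on the objective. For a geodesically convex (g-convex) function on a manifold these bounds belong to different tangent spaces, and the analysis breaks down.

Martínez-Rubio \cite{Mar22} was the first to recover both rates globally on curved spaces, namely those of constant curvature. His proof has three parts. The first transfers the problem to $\R^n$ and estimates, by non-Euclidean trigonometry, how distances, angles, gradients and Hessians change. The second solves the resulting non-convex problem by discretizing a continuous method, with a binary search inside each iteration. The third combines restarts, optimization over small balls and regularization to obtain the final rates. We ask:

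\begin{center}
\textit{How much of this machinery does the theorem need?}
\end{center}

We keep the transfer to $\R^n$ and show that each part can be replaced by an argument of about half a page.

\begin{itemize}
\item \textit{Acceleration.} Along any straight line, the transferred function is a convex function composed with an explicit change of variable. This gives every geometric estimate we use (Lemma~\ref{lem:geo}). The transferred problem is then solved with step sizes fixed in advance (Theorem~\ref{thm:euclid}). We obtain Theorems 5 and 6 of \cite{Mar22} without their logarithmic factors (Theorems~\ref{thm:euclid} and~\ref{thm:riem}).
\item \textit{Reductions.} Our guarantee holds against every feasible point, as that of a proximal step does. A single recursion therefore gives both rates of Theorem 7 of \cite{Mar22}, with a smaller geometric factor, as well as Corollary 9 of that paper (Theorem~\ref{thm:global}).
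\end{itemize}

These are all the acceleration results of \cite{Mar22}. That paper also contains two black-box reductions for general manifolds, which we neither use nor reprove.

\paragraph{Structure of the paper.} Section~\ref{sec:alg} states the geometric lemma and the accelerated method, and Section~\ref{sec:red} states the global rates. Appendices~\ref{app:acc}, \ref{app:red} and~\ref{app:geo} contain the complete proofs. Appendix~\ref{app:rem} comments on the oracle model.

\paragraph{Basic Geometric Definitions.} We work in curvature $K\in\{1,-1\}$. Any other $K\neq0$ reduces to this case by multiplying distances by $\sqrt{|K|}$, which divides $L$ and $\mu$ by $|K|$. We use the standard models
\[
\M=\{(a,v)\in\R\times\R^n:\ a^2+K\norm{v}^2=1\},\qquad\text{with } a>0 \text{ if } K=-1,
\]
with the metric induced by the bilinear form $Kaa'+\ip{v,v'}$. Let $(C,S)=(\cos,\sin)$ if $K=1$ and $(C,S)=(\cosh,\sinh)$ if $K=-1$. The geodesic that leaves $x$ with unit velocity $\nu$ is $s\mapsto\Exp_x(s\nu)=C(s)x+S(s)\nu$. Isometries act transitively on $\M$. We write $d$ for the distance and $\bar B(p,r)$ for a closed ball. As in \cite{Mar22}, \emph{all radii are smaller than $\pi/2$ when $K=1$}. Two points of a ball are then joined by a unique minimizing geodesic, which stays in the ball.

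\paragraph{Notation.} The initial point is $x_0$, and $\B_R=\bar B(x_0,R)$ is the feasible set. A query at $x$ returns $F(x)$ and $\nabla F(x)$. The line search of \cite{Mar22} also uses both, and Remark~\ref{rem:grad} shows that gradients alone suffice. We write $\Pi_Q$ for the Euclidean projection onto $Q$. The notation $O(\cdot)$ hides absolute constants, $O_R(\cdot)$ hides constants that depend only on $R$, and a tilde also hides logarithms.

\begin{definition}[Geodesic Convexity and Smoothness]\label{def:cvx}
Let $0\le\mu\le L$. A differentiable function $F$ is $\mu$-strongly g-convex and $L$-smooth in a ball if, for all $x,y$ in the ball,
\[
\tfrac{\mu}{2}\,d(x,y)^2\le F(y)-F(x)-\ip{\nabla F(x),\Exp_x^{-1}(y)}\le \tfrac{L}{2}\,d(x,y)^2 .
\]
For $\mu=0$ we say that $F$ is g-convex and $L$-smooth.
\end{definition}

Our setting is that of \cite[Section 2]{Mar22}. The function $F$ is twice differentiable on an open set containing the ball $\B_R\cup\B_{\Rg}$, it is g-convex and $L$-smooth in that ball, and it has a global minimizer in $\B_{\Rg}$. This minimizer may lie outside $\B_R$. We let $\mu\geq 0$ be a strong g-convexity constant of $F$ in $\B_R$, and $x^*$ a minimizer of $F$ over $\B_R$. An $\eps$-minimizer is a point $x\in\B_R$ with $F(x)-F(x^*)\le\eps$. The Hessian of $F$ has norm at most $L$ and the gradient vanishes at the global minimizer, so
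\begin{equation}\label{eq:G}
\norm{\nabla F}\le G:=L(R+\Rg)\quad\text{on }\B_R .
\end{equation}
We assume $\eps<GR$, since otherwise $x_0$ is already an $\eps$-minimizer. Finally, we set $(\zeta,\delta)=(\Rg\coth \Rg,\,1)$ if $K=-1$ and $(\zeta,\delta)=(1,\,\Rg\cot\Rg)$ if $K=1$.

\paragraph{Comparison with Related Work.} Before \cite{Mar22}, accelerated rates were known for strongly g-convex functions close to the minimizer \cite{ZS18} or after a burn-in phase \cite{AS20}. Several later works allow variable curvature, which we do not. Kim and Yang \cite{KY22} accelerate under the assumption that the iterates stay in a prescribed set. Martínez-Rubio and Pokutta \cite{MP23} enforce constraints on Hadamard manifolds with an inexact proximal method and an inner solver, see also \cite{MRCP23}. Those results exclude the sphere. Zhou \cite{Zho26} allows curvature of either sign and proves that the iterates stay in a ball around an unconstrained minimizer. That proof uses Hessian comparison, a matrix certificate for the step size and a first-exit argument, and it does not treat active constraints.

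The closest later work is \cite{Mar25}. It solves the Euclidean problem of \cite{Mar22} under the weaker hypothesis of quasar-convexity, with no dependence on the constant $\gp$ defined below. It runs a binary search on an inexactly evaluated Moreau envelope, and its Riemannian application relies on the geometric lemmas of \cite{Mar22}. Line searches are also the usual tool in unconstrained quasar-convex acceleration \cite{NGGD18,HSS20}.

Several of our ingredients are borrowed. The use of projective charts, the notion of tilted convexity and the idea of optimizing over a sequence of small balls come from \cite{Mar22}. Intersecting these balls with the feasible set appears in \cite{CMB23}. Inequality \eqref{eq:eg} is the standard estimate for the extragradient method \cite{Kor76,Nem04}. Accelerating by extragradient or optimistic steps with gradients taken at averaged points goes back to \cite{DO18,Cut19}, and \cite{Mar22} builds on the first of these. Keeping the better of two points is a known way of making accelerated convex methods monotone \cite{BT09}. The arc length formula \eqref{eq:line} is classical.

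Our contribution consists of three observations. The comparison of two points makes the line search unnecessary. The arc length formula makes the trigonometry unnecessary. The guarantee obtained from them makes restarts and regularization unnecessary. Table~\ref{tab} lists the resulting bounds.

\begin{table}[ht]
\centering
\caption{Query bounds. The first two rows concern minimization over $\B_R$, and the last two concern global minimization.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Result} & \textbf{g-convex} & \textbf{$\mu$-strongly g-convex}\\
\midrule
\cite[Theorem 6, Corollary 9]{Mar22} & $\Ot_R(\sqrt{L(\Rg+1)/\eps})$ & $\Ot_R(\sqrt{L(\Rg+1)/\mu})$\\
Theorems~\ref{thm:riem} and~\ref{thm:global}(a) & $O_R(\sqrt{L(\Rg+1)/\eps})$ & $\Ot_R(\sqrt{L(\Rg+1)/\mu})$\\
\midrule
\cite[Theorem 7]{Mar22} & $\Ot(\zeta^{3/2}\delta^{-1/2}\sqrt{\zeta+L\Rg^2/\eps})$ & $\Ot(\zeta^{3/2}\sqrt{L/\mu})$\\
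Theorem~\ref{thm:global}(b) & $\Ot(\zeta\sqrt{L\Rg^2/\eps})$ & $\Ot(\zeta\sqrt{L/\mu})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Algorithms}\label{sec:alg}

Fix a point $p\in\B_R$ and a radius $r>0$, and apply an isometry so that $p=(1,0)$. The projective chart centered at $p$ is defined on $\{a>0\}$ by
\[
h(a,v)=\frac va,\qquad h^{-1}(u)=\frac{(1,u)}{\sqrt{1+K\norm{u}^2}} .
\]
It is the gnomonic projection if $K=1$ and the Beltrami--Klein projection if $K=-1$. Put
\[
Q=h\big(\B_R\cap\bar B(p,r)\big),\qquad f=F\circ h^{-1},\qquad
c=\begin{cases}\cos^{-2}r&\text{if }K=1,\\ \cosh^2 r&\text{if }K=-1.\end{cases}
\]
By the chain rule, one query to $F$ answers one query to $f$. The function $f$ need not be convex. Following \cite{Mar22}, we call a function \emph{tilted-convex} on $Q$ with constants $\gn,\gp\in(0,1]$ if, for all $w,u\in Q$,
\begin{equation}\label{eq:tilt}
f(u)-f(w)\ \ge\
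\begin{cases}
\gn^{-1}\ip{\nabla f(w),u-w}&\text{if }\ip{\nabla f(w),u-w}\le0,\\
\gp\,\ip{\nabla f(w),u-w}&\text{if }\ip{\nabla f(w),u-w}\ge0.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:geo}
The set $Q$ is compact and convex, and $\norm{h(x)}\le c\,d(p,x)$ for $x\in\bar B(p,r)$. On $Q$, the function $f$ is tilted-convex with $\gn=\gp=1/c$, and $\nabla f$ is Lipschitz with constant $\Lt=c^2(L+2G)$.
\end{lemma}

Algorithm~\ref{alg:one} minimizes any function with these properties. It makes two queries per iteration, both at points of $Q$.

\begin{algorithm}[ht]
\caption{Monotone Accelerated Extragradient}\label{alg:one}
\begin{algorithmic}[1]
\Require Closed convex set $Q$, function $f$, constants $\Lt,\gn,\gp$, point $y_0\in Q$, number of iterations $T$.
\State $z_0\gets y_0$;\quad $\gamma\gets\gn\gp$
\For{$k=0$ \textbf{to} $T-1$}
\State $\tau_k\gets 1+\gamma k/2$;\quad define $V_k(z)=(\tau_k/\Lt)\,\nabla f\big(y_k+(z-y_k)/\tau_k\big)$
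\State $v_k\gets\Pi_Q(z_k-V_k(z_k))$;\quad $z_{k+1}\gets\Pi_Q(z_k-V_k(v_k))$
\State $w_k\gets y_k+(v_k-y_k)/\tau_k$
\State $y_{k+1}\gets w_k$ if $f(w_k)\le f(y_k)$, and $y_{k+1}\gets y_k$ otherwise\label{line:cmp}
\EndFor
\State \textbf{return} $y_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:euclid}
Let $Q\subseteq\R^n$ be any closed convex set. Let $f$ be tilted-convex on $Q$ with constants $\gn,\gp$, and let its gradient be $\Lt$-Lipschitz on $Q$. For every $T\ge1$, Algorithm~\ref{alg:one} satisfies
\[
f(y_T)\le f(u)+\frac{2\Lt\norm{y_0-u}^2}{\gn^2\gp T^2}\qquad\text{for all }u\in Q.
\]
\end{theorem}

Let $\Step(p,r,T)=h^{-1}(y_T)\in\B_R$, where Algorithm~\ref{alg:one} is run from $y_0=h(p)=0$ on the data of Lemma~\ref{lem:geo}.

\begin{theorem}[g-Convex Acceleration]\label{thm:riem}
The point $p^+=\Step(p,r,T)$ is computed with $2T$ queries, all in $\B_R$, and satisfies
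\begin{equation}\label{eq:prox}
F(p^+)\le F(x)+\frac{2c^7(L+2G)}{T^2}\,d(p,x)^2\qquad\text{for all }x\in\B_R\cap\bar B(p,r).
\end{equation}
In particular, $\Step(x_0,R,T)$ is an $\eps$-minimizer for some $T=O_R(\sqrt{L(\Rg+1)/\eps})$.
\end{theorem}

\subsection{Proof sketch of Theorem~\ref{thm:euclid}}

Let $g=\nabla f(w_k)$. The extragradient step bounds a multiple of
\[
\ip{g,v_k-u}=\ip{g,w_k-u}+(\tau_k-1)\ip{g,w_k-y_k}
\]
by a telescoping term. The first summand controls the optimality gap. For convex $f$, the last inner product is at least $f(w_k)-f(y_k)$, and these differences telescope too. Under \eqref{eq:tilt}, the difference is weighted by $\gn$ when it is positive and by $1/\gp$ when it is negative, so rises and falls no longer cancel. The binary search of \cite{Mar22} serves to match the averaging parameter to this unknown weight.

Line~\ref{line:cmp} discards the rises instead. Only the weight $1/\gp$ remains, and the sum telescopes again. The point $z_k$ is updated even when $w_k$ is rejected, so a rejected iteration still makes progress.

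\section{Reductions}\label{sec:red}

As in \cite{Mar22}, the constant obtained from a single chart is polynomial in $\cosh R$ or $1/\cos R$. To avoid this dependence, we apply \eqref{eq:prox} repeatedly with $r=1/2$.

\begin{algorithm}[ht]
\caption{Recentered Acceleration}\label{alg:two}
\begin{algorithmic}[1]
\Require Function $F$, point $x_0$, constants $L,\mu,R,\Rg$, accuracy $\eps$.
\State $\theta\gets 1/(1+4R)$;\quad $\sigma\gets\max\{\mu,\eps/R^2\}$;\quad $p_0\gets x_0$
\State $T\gets\lceil\sqrt{128\,\theta(L+2G)/\sigma}\,\rceil$;\quad $N\gets\lceil(2/\theta)\ln(GR/\eps)\rceil$
\For{$j=0$ \textbf{to} $N-1$}
\State $p_{j+1}\gets\Step(p_j,1/2,T)$
\EndFor
\State \textbf{return} $p_N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:global}
Algorithm~\ref{alg:two} queries $F$ only in $\B_R$ and returns an $\eps$-minimizer.
\begin{enumerate}
\item[(a)] If $\mu>0$, it makes $O\big((1+R)\sqrt{L(\Rg+1)/\mu}\,\log(2+GR/\eps)\big)$ queries.
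\item[(b)] If $R=\Rg$, its output is within $\eps$ of the global minimum value, and the number of queries is
\[
O\bigg(\zeta\,\min\bigg\{\sqrt{\frac L\mu},\ \sqrt{\frac{L\Rg^2}{\eps}}\bigg\}\,\log\Big(2+\frac{L\Rg^2}{\eps}\Big)\bigg),
\]
where $L/\mu=\infty$ if $\mu=0$.
\end{enumerate}
\end{theorem}

Part (b) uses convexity and smoothness only in $\B_{\Rg}$, and on the sphere it holds uniformly for all $\Rg<\pi/2$. Theorem 7 of \cite{Mar22} assumes these properties in a larger ball.

\section{Conclusion}

Global acceleration in constant curvature follows from the arc length formula along a line, the extragradient inequality and one comparison of function values per iteration. Constant curvature is used only in Lemma~\ref{lem:geo}. By Beltrami's theorem, other metrics do not admit charts that straighten all geodesics, so variable curvature would require a substitute for that lemma.

\begin{thebibliography}{MRCP23}

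\bibitem[AS20]{AS20} K. Ahn and S. Sra. From Nesterov's estimate sequence to Riemannian acceleration. \emph{COLT}, 2020.

\bibitem[BT09]{BT09} A. Beck and M. Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. \emph{IEEE Trans. Image Process.} 18(11), 2009.

\bibitem[CMB23]{CMB23} C. Criscitiello, D. Martínez-Rubio and N. Boumal. Open problem: Polynomial linearly-convergent method for geodesically convex optimization? \emph{COLT}, 2023. arXiv:2307.12743.

\bibitem[Cut19]{Cut19} A. Cutkosky. Anytime online-to-batch conversions, optimism, and acceleration. arXiv:1903.00974, 2019.

\bibitem[DO18]{DO18} J. Diakonikolas and L. Orecchia. Accelerated extra-gradient descent: A novel accelerated first-order method. \emph{ITCS}, 2018.

\bibitem[HSS20]{HSS20} O. Hinder, A. Sidford and N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. \emph{COLT}, 2020. arXiv:1906.11985.

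\bibitem[Kor76]{Kor76} G. M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody} 12, 1976.

\bibitem[KY22]{KY22} J. Kim and I. Yang. Accelerated gradient methods for geodesically convex optimization: Tractable algorithms and convergence analysis. \emph{ICML}, 2022.

\bibitem[Mar22]{Mar22} D. Martínez-Rubio. Global Riemannian acceleration in hyperbolic and spherical spaces. \emph{ALT}, 2022. Statements and numbering refer to the strengthened version, arXiv:2012.03618v5.

\bibitem[Mar25]{Mar25} D. Martínez-Rubio. Smooth quasar-convex optimization with constraints. arXiv:2510.01943, 2025.

\bibitem[MP23]{MP23} D. Martínez-Rubio and S. Pokutta. Accelerated Riemannian optimization: Handling constraints with a prox to bound geometric penalties. \emph{COLT}, 2023. arXiv:2211.14645.

\bibitem[MRCP23]{MRCP23} D. Martínez-Rubio, C. Roux, C. Criscitiello and S. Pokutta. Accelerated methods for Riemannian min-max optimization ensuring bounded geometric penalties. arXiv:2305.16186, 2023.

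\bibitem[Nem04]{Nem04} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.} 15(1), 2004.

\bibitem[Nes83]{Nes83} Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Doklady} 27, 1983.

\bibitem[NGGD18]{NGGD18} Y. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. arXiv:1809.05895, 2018.

\bibitem[Zho26]{Zho26} D. Zhou. Region-preserving accelerated gradient methods for geodesically convex optimization. arXiv:2610.41331, 2026.

\bibitem[ZS18]{ZS18} H. Zhang and S. Sra. Towards Riemannian accelerated gradient methods. arXiv:1806.02812, 2018.

\end{thebibliography}

\appendix

\section{Acceleration. Proofs of Theorems~\ref{thm:euclid} and~\ref{thm:riem}}\label{app:acc}

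\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Fix $u\in Q$ and let $E_k=f(y_k)-f(u)$. By Line~\ref{line:cmp}, $E_0\ge\dots\ge E_T$. We may assume $E_T>0$, as otherwise there is nothing to prove. Fix $k<T$. We omit the index $k$ from $\tau,V,y,z,v,w$, and write $z^+=z_{k+1}$ and $g=\nabla f(w)$. Note that $V(v)=\tau g/\Lt$ and that $V$ is $1$-Lipschitz on $Q$.

\emph{The extragradient step.} The optimality conditions of the two projections, and the Lipschitz property, give respectively
\begin{align*}
2\ip{V(v),z^+-u}&\le2\ip{z-z^+,z^+-u}=\norm{z-u}^2-\norm{z^+-u}^2-\norm{z-z^+}^2,\\
2\ip{V(z),v-z^+}&\le2\ip{z-v,v-z^+}=\norm{z-z^+}^2-\norm{z-v}^2-\norm{v-z^+}^2,\\
2\ip{V(v)-V(z),v-z^+}&\le\norm{z-v}^2+\norm{v-z^+}^2 .
\end{align*}
Their sum is
\begin{equation}\label{eq:eg}
\tau\ip{g,v-u}\le\frac{\Lt}{2}\big(\norm{z-u}^2-\norm{z^+-u}^2\big).
\end{equation}

\emph{The comparison.} We claim that
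\begin{equation}\label{eq:two}
\ip{g,w-u}\ge\gn E_{k+1}\qquad\text{and}\qquad \gp\ip{g,w-y}\ge E_{k+1}-E_k .
\end{equation}
For the first inequality, note that $f(w)-f(u)\ge E_{k+1}>0$. This rules out the second case of \eqref{eq:tilt}, and the first case gives $\ip{g,w-u}\ge\gn(f(w)-f(u))$. In the second inequality the right side equals $\min\{0,f(w)-f(y)\}$, so the inequality holds if $\ip{g,w-y}\ge0$. Otherwise, the second case of \eqref{eq:tilt}, applied to $w$ and $y$, gives $\gp\ip{g,w-y}\ge f(w)-f(y)$.

\emph{Telescoping.} Let $A_k=\tau_k(\tau_k-1)$. Then $A_0=0$, $A_T\ge\gamma^2T^2/4$, and
\[
A_{k+1}=A_k+\gamma\tau-\gamma/2+\gamma^2/4\le A_k+\gamma\tau .
\]
Since $v-u=(w-u)+(\tau-1)(w-y)$, it follows from \eqref{eq:two} that
\[
\gp\tau\ip{g,v-u}\ \ge\ \gamma\tau E_{k+1}+A_k(E_{k+1}-E_k)\ \ge\ A_{k+1}E_{k+1}-A_kE_k .
\]
Combining this with \eqref{eq:eg} and summing over $k$ gives $A_TE_T\le\gp\Lt\norm{y_0-u}^2/2$. Dividing by $A_T\ge\gn^2\gp^2T^2/4$ finishes the proof.
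\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:riem}]
Apply Theorem~\ref{thm:euclid} with $y_0=0$ and $u=h(x)$. By Lemma~\ref{lem:geo}, we have $\Lt=c^2(L+2G)$, $\norm{u}^2\le c^2d(p,x)^2$ and $\gn^2\gp=c^{-3}$. This proves \eqref{eq:prox}. For the last claim take $p=x_0$, $r=R$, $x=x^*$ and
\[
T=\Big\lceil R\sqrt{2c^7L(1+2R+2\Rg)/\eps}\,\Big\rceil .
\]
The rounding is absorbed by $O_R(\cdot)$ because $\eps<GR$.
\end{proof}

\section{Reductions. Proof of Theorem~\ref{thm:global}}\label{app:red}

\begin{proof}
Let $\Delta_j=F(p_j)-F(x^*)$ and $d_j=d(p_j,x^*)\le2R$. Definition~\ref{def:cvx} and the optimality condition $\ip{\nabla F(x^*),\Exp_{x^*}^{-1}(p_j)}\ge0$ give $\mu d_j^2\le2\Delta_j$. Also $\eps d_j^2/R^2\le4\eps$. Hence $\sigma d_j^2\le4\max\{\Delta_j,\eps\}$.

Let $x\in\B_R$ be the point at distance $\theta d_j\le1/2$ from $p_j$ on the geodesic to $x^*$. By g-convexity, $F(x)-F(x^*)\le(1-\theta)\Delta_j$. For $r=1/2$ we have $c\le4/3$ in both geometries, so $2c^7\le16$. Thus \eqref{eq:prox} and the choice of $T$ yield
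\begin{equation}\label{eq:rec}
\Delta_{j+1}\le(1-\theta)\Delta_j+\frac{16(L+2G)\theta^2d_j^2}{T^2}
\le(1-\theta)\Delta_j+\frac{\theta\sigma d_j^2}{8}
\le\Big(1-\frac\theta2\Big)\max\{\Delta_j,\eps\}.
\end{equation}
By \eqref{eq:G}, $\Delta_0\le GR$. Therefore $\Delta_N\le\max\{e^{-\theta N/2}GR,\ \eps\}=\eps$.

The number of queries is $2NT$, where $N=O((1+R)\log(2+GR/\eps))$. To bound $T$, observe that
\[
\theta(L+2G)=L\,\frac{1+2R+2\Rg}{1+4R}.
\]
This is at most $L(1+2\Rg)$, which proves (a). If $R=\Rg$, it equals $L$. In that case $\sigma\le2L$, because $\mu\le L$ and $\eps<GR=2LR^2$, and so $T=O(\sqrt{L/\sigma})$. Finally $1+\Rg\le3\zeta$, since $\zeta\ge\max\{1,\Rg\}$ if $K=-1$ and $\Rg<\pi/2$ if $K=1$. This proves (b).
\end{proof}

\section{Geometric results. Proof of Lemma~\ref{lem:geo}}\label{app:geo}

\begin{proof}
A point $x$ at distance $\rho\le r$ from $p$ has the form $(C(\rho),S(\rho)e)$ with $\norm e=1$, so $\norm{h(x)}=S(\rho)/C(\rho)$. Since $(S/C)'=C^{-2}\le c$ on $[0,r]$, we get $\norm{h(x)}\le c\rho$. Moreover, $\X=h(\bar B(p,r))$ is a Euclidean ball centered at $0$. On $\X$ the quantity $q=1+K\norm{u}^2=C(\rho)^{-2}$ lies in $[1,c]$ if $K=1$, and in $[1/c,1]$ if $K=-1$.

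\emph{Arc length along a line.} Write a line that meets $\X$ as $u(t)=b+te$, with $\norm e=1$ and $b\perp e$. Then $b\in\X$. Put $m=\sqrt{1+K\norm b^2}$, so that $q=m^2+Kt^2$ along the line. Wherever $q>0$, define $s(t)=\arctan(t/m)$ if $K=1$ and $s(t)=\operatorname{artanh}(t/m)$ if $K=-1$. Then $C(s)=m/\sqrt q$ and $S(s)=t/\sqrt q$, and therefore
\begin{equation}\label{eq:line}
h^{-1}(u(t))=\frac{(1,b)+t\,(0,e)}{\sqrt q}=\Gamma(s(t)),\qquad\text{where }\ \Gamma(s)=C(s)\,h^{-1}(b)+S(s)\,(0,e).
\end{equation}
The vector $(0,e)$ is a unit tangent vector at $h^{-1}(b)$, so $\Gamma$ is a unit-speed geodesic. Its arcs in \eqref{eq:line} are minimizing, because $|s|<\pi/2$ when $K=1$. Hence the segment between two points of $Q$ is the image of the minimizing geodesic between their preimages. That geodesic stays in the compact set $\B_R\cap\bar B(p,r)$, so $Q$ is compact and convex.

Differentiation gives
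\[
s'=\frac mq,\qquad s''=-\frac{2Kt\,s'}{q}.
\]
Suppose $u(t)\in\X$. The number $m^2$ lies between $1$ and $q$, and hence so does $m$. Thus $s'\in[1/c,1]$ if $K=1$, and $s'\in[1,c]$ if $K=-1$. Also $|s''|\le2c^2$. For $K=1$ this follows from $2|t|\le1+t^2\le q$, and for $K=-1$ it follows from $|t|\le1$ and $1/q\le c$.

By \eqref{eq:line}, $f(u(t))=\varphi(s(t))$ with $\varphi=F\circ\Gamma$. Both remaining claims follow from this identity.

\emph{Tilted convexity.} Take two distinct points $u_0=u(t_0)$ and $u_1=u(t_1)$ of $Q$. The chain rule gives $\ip{\nabla f(u_0),u_1-u_0}=\varphi'(s(t_0))\,s'(t_0)\,(t_1-t_0)$. By g-convexity and the mean value theorem, there is $\xi$ between $t_0$ and $t_1$ such that
\[
f(u_1)-f(u_0)\ge\varphi'(s(t_0))\,\big(s(t_1)-s(t_0)\big)=\frac{s'(\xi)}{s'(t_0)}\,\ip{\nabla f(u_0),u_1-u_0}.
\]
The ratio lies in $[1/c,c]$, which proves \eqref{eq:tilt} with $\gn=\gp=1/c$.

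\emph{Smoothness.} Take any $u\in Q$, any unit vector $e$, and the line through $u$ with direction $e$. At the corresponding point we have $|\varphi''|\le L$ and $|\varphi'|\le G$, so
\[
|\ip{e,\nabla^2f(u)e}|=|\varphi''\,(s')^2+\varphi'\,s''|\le c^2L+2c^2G .
\]
The symmetric matrix $\nabla^2f(u)$ therefore has norm at most $\Lt$. As $Q$ is convex, $\nabla f$ is $\Lt$-Lipschitz on $Q$.
\end{proof}

\section{Comments on the oracle model}\label{app:rem}

The proofs above do not use the following remarks.

\begin{remark}[Projections]
Projections cost no queries. For $\Step(x_0,R,T)$ the set $Q$ is a Euclidean ball, so projecting is a rescaling, as in \cite{Mar22}. In Algorithm~\ref{alg:two}, $Q$ is a convex body of revolution about the axis that points from $p_j$ towards $x_0$. Projecting onto it is a convex problem in two variables, for every $n$.
\end{remark}

\begin{remark}[Gradients alone suffice]\label{rem:grad}
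Function values enter only in Line~\ref{line:cmp} of Algorithm~\ref{alg:one}. They can be avoided at the cost of a logarithmic factor, which the bounds of \cite{Mar22} allow. Suppose that $Q$ has diameter $D$ and that $f$ is $\Lambda$-Lipschitz on it. In Lemma~\ref{lem:geo} one can take $\Lambda=cG$. Bisect the segment $[y_k,w_k]$, and at each midpoint $a$ discard a half on which $\ip{\nabla f(a),\cdot-a}\ge0$. By \eqref{eq:tilt}, $f\ge f(a)$ on that half. After $O(\log(2+\Lambda D/\eta))$ queries, any remaining point $y_{k+1}$ satisfies
\[
E_{k+1}\le M_k+\eta,\qquad\text{where } M_k=\min\{f(y_k),f(w_k)\}-f(u)\le E_k .
\]
If some $M_k\le0$, then $E_T\le T\eta$. Otherwise \eqref{eq:two} and the telescoping inequality hold with $M_k$ in place of $E_{k+1}$, and returning to $E_{k+1}$ costs at most $A_T\eta$ per iteration. In both cases the bounds in Theorem~\ref{thm:euclid} and in \eqref{eq:prox} increase by at most $T\eta$. In Algorithm~\ref{alg:two}, choose $T\eta=\theta\eps/4$. Then \eqref{eq:rec} holds with $1-\theta/4$ as its final factor, and it suffices to double $N$.
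\end{remark}

\end{document}
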